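# The Price of Anticipation: Markov Equilibria of Backlog-Based Pricing in a Stochastic Communication System

Claude

*Autonomous unpublished manuscript*

Abstract—**Backlog-based pricing is usually analyzed for users who respond only to the current price. We remove this assumption for an Access Point (AP) with one queue, operating in continuous time under Markov-modulated demand and channel conditions. Each of $K$ long-lived users sends or drops every packet when it is created, foresees the effect on later prices, and maximizes its time-average surplus. Let $\delta$ bound the slope of one user's demand curve, so that $\delta=O(1/K)$ for equal shares. We show that the algorithm of Huang and Neely can fail for arbitrarily large $K$: a stationary Markov equilibrium can leave it with an arbitrarily small fraction of the optimal profit. We then prove that a share of price-following traffic of order $\delta$ eliminates all such equilibria, and that the AP can supply this traffic itself as dummy packets. With this change, every stationary Markov equilibrium has backlog $O(V)$ and profit within $O(1/V+\delta)$ of the optimum for price-following users, provided that optimum is positive. No concavity is needed, and the constants depend on neither $K$ nor the control parameter $V$. An example shows that policies that are monotone in the backlog cannot avoid a loss of order $\delta$.**

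Index Terms—**Pricing, Queueing, Price Anticipation, Stochastic Games, Markov Equilibrium, Lyapunov Optimization**

## I. Introduction

We study an access point (AP) that sells packet transmission to users who understand how its prices are set. The AP queues the packets it accepts, pays to transmit them, and raises its price as the queue grows. A user that sends a packet now therefore raises the price of its own future packets, and changes what the other users will send. We ask how much profit the AP keeps when all users take these effects into account.

Huang and Neely [1] solved the problem for users who follow the current price. They proved that two prices per demand state suffice for optimal profit. They also gave a pricing and transmission scheduling algorithm (PTSA) that approaches this profit as a parameter $V$ grows, with backlog $O(V)$. In Section V-E of [1] they examined three users who may refuse to send until the price is low. In that example, withholding helps the users if all take part, but each prefers to defect. They left the effect of general anticipating strategies as an open problem.

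One might expect that small users cannot influence the price. However, a user with a time-average payoff counts the whole future effect of a packet. How long that effect lasts depends on the strategies of the others, and the relevant hitting times can be exponential in $V$. Since near-optimal profit requires large $V$, a limit theorem for fixed $V$ does not answer the question.

We answer it for stationary Markov equilibria of a continuous-time version of the model, in which packets cannot be postponed. Let $\delta$ bound the slope of each anticipating user's demand. Our results are as follows.

1. *Small users can defeat PTSA.* There are instances with linear demand in which, for every large $K$ and every $V\ge5\ln K$, some equilibrium gives the AP an arbitrarily small fraction of the optimal profit (Theorem 4).
2. *A vanishing amount of price-following traffic prevents this.* Suppose the optimal profit is positive, and a share $C\delta$ of the demand follows the price, for a suitable constant $C$. Then every equilibrium under PTSA loses $O(1/V+\delta)$. With equal shares this means a bounded number of price followers, however large $K$ is. If there are none, the AP can imitate them (Theorems 1 and 2).
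3. *The conclusion is not specific to PTSA.* For the whole family of shadow-price policies, equilibrium profit is within $O(\delta)$ of price-following profit under the same conditions. A weaker rate holds for welfare under congestion pricing (Theorem 3).
4. *The rate is sharp, and monotonicity matters.* On one instance, every monotone policy loses $\Omega(\delta)$ in every equilibrium (Theorem 5). With identical users, few followers and a static environment, a non-monotone policy has an equilibrium in which the AP collects almost the entire social surplus (Theorem 6).

Prices have long been used to control networks [2], [3]. Their queue-based form was developed in [4], [5], and sharp tradeoffs between reward and queue length appear in [6], [7]. In these works users do not try to influence later prices. Johari and Tsitsiklis [8] bound the welfare loss from price anticipation in a static game. Gaitonde and Tardos [9] study the stability of patient competing queues, without prices. Dai, Golrezaei and Jaillet [10] observe that users can manipulate primal-dual allocation, and design an auction with a nearly truthful equilibrium for users who discount the future. Competitive behavior in large dynamic games is established in [11]–[14], and [15], [16] show that solutions of a limiting game are approximate equilibria of the finite game.

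These results do not give the guarantee we need, for one or more of three reasons. (1) They fix the horizon or the discount factor, which limits how long one action matters. (2) They construct one good equilibrium, or one approximate equilibrium, while an AP needs a bound on all of them. (3) They replace the posted price by another mechanism. Moreover, no general convergence principle is available. Markov equilibria can be collusive [17], even with many players [18], and time-average payoffs support many outcomes when strategies have memory [19], [20].

Our analysis starts from the observation that one extra packet displaces, in total, one later packet. Its cost to all users together should therefore be bounded, however slowly the queue mixes. Withholding disturbs this accounting, and we bound the disturbance at each backlog level by the withholding that occurs below it. An induction over the levels then closes the argument. We use standard tools: average-reward optimality equations [21], monotone coupling, and contraction of hitting distributions on a strip, as in [22]. Lemma 3 extends to modulated queues a type of estimate familiar from Stein's method for birth-death chains [23].

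Section II gives the model and Section III discusses its scope. Section IV characterizes the equilibria. Section V presents the algorithm and its performance. Section VI contains the examples.

## II. Network Model

Time is continuous. The demand state and the channel state together form an *environment* $\omega(t)$. This is an irreducible Markov chain on a finite set $\Omega$, with generator $Q$ and stationary distribution $\nu$. For a function $\psi$ on $\Omega$, write $\bar\psi=\sum_\omega\nu(\omega)\psi(\omega)$. We often omit the argument $\omega$.

### A. Arrival Model: Followers and Anticipating Users

There are sources $i=0,1,\dots,K$. Given the environment, they create packets as independent Poisson streams. Each packet has an independent private value in $[0,v_{max}]$, and is either sent or dropped at once. Let $f_i(\omega,z)$ be the rate at which source $i$ creates packets of value greater than $z$. We assume it is continuous in $z\in\mathbb R$. Define
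$$s_i(\omega,z)=\int_z^\infty f_i(\omega,u)\,du,\qquad F=\sum_{i=0}^Kf_i,\qquad S=\sum_{i=0}^Ks_i .$$
Thus $F$ is the demand function, and $s_i(p)$ is the rate at which source $i$ earns surplus if it follows the price $p$. We assume $F\le\Lambda$.

Source $0$ consists of the *followers*. It sends a packet exactly when the value exceeds the price. Sources $1,\dots,K$ are the *anticipating users*. Two parameters $\delta\in(0,1]$ and $\epsilon\in[0,1]$ describe the population:
$$|f_i(\omega,z)-f_i(\omega,z')|\le\delta|z-z'|\quad(1\le i\le K),\qquad f_0\ge\epsilon F. \tag{1}$$

### B. Transmission Model and the Profit Benchmark

The AP chooses a price from $\mathcal P\cup\{\infty\}$, where $\mathcal P\subset[0,\infty)$ is compact. The price $\infty$ means that the AP is closed, with no arrivals and no revenue. The AP also chooses a pair $(\mu,c)$ from a compact set $\mathcal C(\omega)\subset[0,\Lambda]\times[0,\infty)$ containing $(0,0)$. Packets then depart at exponential rate $\mu$, at cost $c$ per unit time.

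As in [1], the benchmark is
$$Profit^{opt}=\sup\big\{\mathbb E[pF(\omega,p)-c]\ :\ \mathbb E[F(\omega,p)]\le\mathbb E[\mu]\big\},$$
where $\omega\sim\nu$ and $(p,\mu,c)$ is a randomized function of $\omega$. For $\gamma\ge0$ define
$$D(\omega,\gamma)=\max_{p\in\mathcal P\cup\{\infty\}}(p-\gamma)F(\omega,p)+\max_{(\mu,c)\in\mathcal C(\omega)}(\gamma\mu-c).$$
Weak duality gives
$$\bar D(\gamma)\ge Profit^{opt}\qquad\text{for all }\gamma\ge0. \tag{2}$$

### C. Policies, Queueing Dynamics and Equilibrium

Let $U(t)$ be the backlog. Its values are called *levels*. A *policy* specifies a top level $B\ge1$ and decisions $p_n(\omega),\mu_n(\omega),c_n(\omega)$ for $0\le n\le B$, with $p_B=\infty$ and $\mu_0=c_0=0$. If everyone followed the price, the arrival rate and the drift would be
$$\lambda_n=F(p_n),\qquad d_n=\lambda_n-\mu_n.$$

A policy is *monotone* if $p_n(\omega)$ and $\mu_n(\omega)$ are nondecreasing in $n$. For monotone policies we adopt three conventions: the AP is closed whenever $\lambda_n(\omega)=0$; level $B$ is the first with $\lambda_B\equiv0$; and $\mu_B\not\equiv0$. Let $A<B$ be the last level with $\mu_A\equiv0$.

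The users know the policy and observe $(U,\omega)$. A user's payoff is the lower limit of the expected time average of value sent minus price paid. A *Markov strategy* gives the probability of sending a packet as a function of $(U,\omega)$ and the packet's value. A *Markov equilibrium* is a profile of Markov strategies in which no user can raise its payoff, from any initial state, by switching to any other strategy. Deviations may depend on the whole history, and equilibria need not be symmetric.

Let $X_n(\omega)$ be the total arrival rate under a Markov profile, and put $\nabla h_n(\omega)=h(n,\omega)-h(n+1,\omega)$. The generator of $(U,\omega)$ is
$$Lh(n,\cdot)=-X_n\nabla h_n+\mu_n\nabla h_{n-1}+Qh(n,\cdot), \tag{3}$$
where terms with zero rate are omitted. If the policy is monotone and $\epsilon>0$, then under every profile the levels $A,\dots,B$ form the unique recurrent class. We write $\pi$ for its stationary distribution and $\mathbb E$ for expectation under $\pi$.

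## III. Discussion of Model

The users may have different demand curves, and the revenue function need not be concave. The model therefore includes the cases of [1] in which two prices are necessary. A coalition that maximizes its joint payoff can be treated as one user, whose value of $\delta$ is the sum over its members. The environment may also contain public signals that serve only to coordinate the users.

There are three restrictions. First, the queue moves by one packet at a time, whereas [1] uses slots with batch arrivals. Second, payoffs add over packets, and packets cannot be postponed. This corresponds to the per-slot payoff used in the main example of [1, Section V-E]. We do not treat utilities of average throughput, which are also mentioned there. Third, equilibrium strategies are Markov. In view of the folk theorems [19], [20], we do not expect our bounds to hold for equilibria with unrestricted memory, and we make no claim about them.

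## IV. Characterizing the Equilibria

In this section we show that users withhold very little traffic in any Markov equilibrium of a monotone policy.

### A. The Withheld Rate

Define $\sigma_n=\lambda_n-X_n$ and $W=\mathbb E[\sigma]$. We use two conditions on the policy. The first says that the queue is never nearly frozen:
$$\bar\lambda_n+\bar\mu_n\ge\alpha>0\qquad\text{for all }n. \tag{4}$$
The second says that a price increase which removes much surplus also removes much demand. For some $H\ge v_{max}$,
$$S(p_n)-S(p_{n+1})\le H(\lambda_n-\lambda_{n+1})\qquad\text{for all }n<B\text{ and all }\omega. \tag{5}$$
Section V shows that PTSA satisfies both whenever $Profit^{opt}>0$.

***Theorem 1:*** (Price Following in Equilibrium) Let the policy be monotone and satisfy (4), and let $\epsilon>0$. A Markov equilibrium exists. In every Markov equilibrium, $\sigma\ge0$ on the recurrent class, and:

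a) $W\le C(\sqrt\delta+\delta/\epsilon)$.

b) If (5) holds and $\epsilon\ge C\delta$, then $W\le C\delta$.

Here $C$ depends only on $Q,\Lambda,v_{max},\alpha$ and, in part b), on $H$. In particular, it does not depend on $K$, $B$, $\delta$ or $\epsilon$.

Since $\sigma\ge0$, the equilibrium rates can be reproduced with price-following users by opening with probability $X/\lambda$. Hence no monotone policy with $\epsilon>0$ earns more than $Profit^{opt}$ in equilibrium.

Below, $C$ denotes a constant with the stated dependence, which may change from line to line. We repeatedly use the fact that $Q\phi=\bar\psi-\psi$ has a solution $\phi$ that is linear in $\psi$ and satisfies $\|\phi\|_\infty\le C\|\psi\|_\infty$.

### B. Equilibrium Thresholds

Consider an irreducible chain of the form (3) on the levels $A,\dots,B$, and a reward function $r$. The Poisson equation $Lh=\mathbb E[r]-r$ determines $h$ up to a constant. We write
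$$y[r]=\nabla h.$$
This is the total future reward lost by adding one packet to the queue. It is linear in $r$.

***Lemma 1:*** We have $y[X-\mu]=1$. If $r$ is nonincreasing in $n$ for each $\omega$, then $y[r]\ge0$.

*Proof:* For the first claim, take $h(n,\omega)=-n$ and note that $\mathbb E[X-\mu]=0$. For the second, start two copies of the chain at $(n,\omega)$ and $(n+1,\omega)$ with a common environment. Let their queues jump independently until they meet, and together afterwards. Steps have size one, so the copies cannot cross. The quantity $y[r]$ is the time integral of the expected difference of their rewards, which is nonnegative. ∎

***Lemma 2:*** a) Fix any policy. Suppose numbers $g_i$ and functions $h_i$, with $y_i=\nabla h_i$, satisfy in every state
$$g_i=s_i(p_n+y_{i,n})-X_{-i,n}\,y_{i,n}+\mu_ny_{i,n-1}+Qh_i(n,\cdot), \tag{6}$$
where $X_{-i,n}=f_0(p_n)+\sum_{j\ge1,\,j\ne i}f_j(p_n+y_{j,n})$. The first two terms are absent when the AP is closed. Then it is a Markov equilibrium for each user $i$ to send exactly the packets of value greater than $p_n+y_{i,n}$.

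b) If the policy is monotone and $\epsilon>0$, a Markov equilibrium exists. On the recurrent class, every Markov equilibrium has the form in a), up to null sets of values, and $y_i\ge0$.

*Proof:* Part a): Fix the other users. Let $r_i$ be the rate at which user $i$ earns payoff in a given state. Sending packets of value $v$ changes $r_i+Lh_i$ by $v-p_n-y_{i,n}$ per unit rate. So the threshold rule maximizes $r_i+Lh_i$, and the maximum is the right side of (6). Since $h_i$ is bounded, Dynkin's formula shows that every strategy earns at most $g_i$, and the threshold rule earns $g_i$.

Part b): Given an equilibrium, let $h_i$ solve the Poisson equation for $r_i$, and put $g_i=\mathbb E[r_i]$. Suppose user $i$ departs from the threshold $p_n+y_{i,n}$ at a positive rate in some recurrent state. Switching to the threshold rule makes $r_i+Lh_i\ge g_i$ everywhere, with strict inequality in that state. The state remains recurrent, so the payoff increases. This contradiction proves the threshold form and (6).

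For existence, consider threshold profiles with entries in $[0,v_{max}]$. Each gives a chain with one recurrent class, so the functions $y_i$ on all levels depend continuously on the profile. Map the profile to the thresholds $p_n+y_{i,n}$, truncated to $[0,v_{max}]$. Brouwer's theorem gives a fixed point, and it satisfies (6).

Finally, $s_i$ is nonincreasing, so we can write $s_i(p_n+y_{i,n})=s_i(p_n)-b_ny_{i,n}$ with $b_n(\omega)\ge0$, taking $b_n=0$ in closed states. Then (6) is the Poisson equation for the reward $s_i(p_n)$ in the irreducible chain with arrival rates $X_{-i,n}+b_n$. This reward is nonincreasing in $n$, so Lemma 1 gives $y_i\ge0$. ∎

### C. The Cost of One More Packet

Let $\pi_n=\Pr(U=n)$ and $\Pi_n=\Pr(U\le n)$. For $A\le n<B$, let
$$J_n=\sum_\omega\pi(n,\omega)X_n(\omega)=\sum_\omega\pi(n+1,\omega)\mu_{n+1}(\omega)>0$$
be the rate of crossings from level $n$ to level $n+1$. The next lemma makes no assumption about drift or mixing time.

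***Lemma 3:*** Consider any irreducible chain of the form (3) with $X,\mu\le\Lambda$. Then $\pi(n,\omega)\ge\pi_n/C$. If $0\le e\le M$, then for $A\le n<B$ and all $\omega$,
$$y[e](n,\omega)\le C\left(M+\frac{\min\{\mathbb E[e;\,U\le n],\ M(1-\Pi_n)\}}{J_n}\right). \tag{7}$$
The constant depends only on $Q$ and $\Lambda$.

*Proof:* There is a $\theta\in(0,1]$, depending only on $Q$ and $\Lambda$, with the following property. From any state $x$, the chain reaches any other given state $x'$ of the same level with probability at least $\theta$, before changing level or returning to $x$. To see this, follow a shortest path of the environment.

If $|\Omega|>1$, the total jump rate $q(x)$ lies between two positive constants. Counting visits gives $\pi(x')q(x')\ge\theta\pi(x)q(x)$, which proves the first claim. If $|\Omega|=1$, that claim is trivial.

Fix a state $o$ on level $B$. Let $\tau(x)$ be the expected time to hit $o$ from $x$. Let $\Gamma(x,u)$ be the expected time spent in state $u$ before then. A solution of the Poisson equation for $e$ is
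$$h(x)=\sum_u\Gamma(x,u)e(u)-\mathbb E[e]\,\tau(x).$$
In the coupling of Lemma 1, the upper copy is at $o$ whenever the lower copy is. Thus $\nabla\tau\ge0$, and
$$y[e](n,\omega)\le\sum_ue(u)\Delta(u),\qquad\Delta(u)=\Gamma((n,\omega),u)-\Gamma((n+1,\omega),u). \tag{8}$$

We first show that for $x,x'$ on the same level, and every $u$,
$$\Gamma(x,u)-\Gamma(x',u)\le C\,\pi(u)/\pi(x). \tag{9}$$
We may assume $x\notin\{x',o\}$. Let $\beta$ be the probability of hitting $o$ before $x$, starting from $x'$. The strong Markov property gives $\Gamma(x',u)\ge(1-\beta)\Gamma(x,u)$. Now split the path from $x$ into cycles between visits to $x$. Each cycle hits $o$ with probability at least $\theta\beta$, and spends expected time $\pi(u)/(\pi(x)q(x))$ in $u$. Wald's identity gives $\theta\beta\,\Gamma(x,u)\le\pi(u)/(\pi(x)q(x))$. This proves (9).

*States $u$ on a level $k>n$.* Let $O_j$ be the oscillation (maximum minus minimum) of $\Gamma(\cdot,u)$ on level $j$. This function is largest at $u$, so (9) with $x=u$ gives $O_k\le C$.

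For $x$ on a level $j<k$, the value $\Gamma(x,u)$ is the average of $\Gamma(\cdot,u)$ over the state in which the chain first enters level $j+1$. As $x$ varies over level $j$, these entrance distributions all dominate $\theta$ times the entrance distribution from one fixed state of level $j$. Hence $O_j\le(1-\theta)O_{j+1}$, and
$$\Delta(u)\le O_{n+1}\le C(1-\theta)^{k-n-1}.$$
These states contribute at most $CM$ to (8).

*States $u$ on a level $k\le n$.* Let $t_u$ be the expected time spent in $u$ before reaching level $n+1$, starting from $(n,\omega)$. The chain enters $\{U\le n\}$ at long-run rate $J_n$. Each such visit passes through $(n,\omega)$ with probability at least $\theta$. Therefore $\pi(u)\ge\theta J_nt_u$.

The value $\Gamma((n,\omega),u)$ equals $t_u$ plus an average of $\Gamma(\cdot,u)$ over level $n+1$. By (9), the first claim, and $J_n\le\Lambda\pi_{n+1}$,
$$\Delta(u)\le t_u+C\pi(u)/\pi_{n+1}\le C\pi(u)/J_n.$$
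These states contribute at most $C\,\mathbb E[e;U\le n]/J_n$. This proves (7) with the first term in the minimum.

For the second term, reverse the order of the levels and apply the same bound to $M-e$. Both changes reverse the sign of the difference $\nabla h$, so the quantity bounded is again $y[e](n,\omega)$. ∎

### D. Proof of Theorem 1

Existence and $\sigma\ge0$ follow from Lemma 2. Fix an equilibrium, and put
$$w_n=\mathbb E[\sigma;\,U=n],\qquad W_n=\mathbb E[\sigma;\,U\le n].$$
Note that $w_B=0$. The next lemma controls the total withheld rate from any one level.

***Lemma 4:*** For $A\le n<B$:

a) $W\le(W_n+CJ_n)/\Pi_n$.

b) Either $1-\Pi_n\le CJ_n$ or $\pi_n\le CJ_n/\epsilon$.

*Proof:* Summing the crossing rates gives $\mathbb E[X-\mu;U\le n]=J_n$ and $\mathbb E[X-\mu;U>n]=-J_n$. Since $d=X-\mu+\sigma$,
$$\mathbb E[d_U;U\le n]=W_n+J_n,\qquad\mathbb E[d_U;U>n]=W-W_n-J_n.$$
Let $Q\phi=\bar d_n-d_n$. Applying $\mathbb E[Lh]=0$ to $h=\phi(\omega)\mathbf 1\{U\le n\}$ gives
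$$\big|\mathbb E[d_n(\omega);U\le n]-\bar d_n\Pi_n\big|\le2\|\phi\|_\infty J_n.$$
The corresponding bound holds on $\{U>n\}$, because $\omega$ has distribution $\nu$. Since $d_k(\omega)$ is nonincreasing in $k$, we obtain
$$\bar d_n\Pi_n\le W_n+CJ_n,\qquad0\le W-W_n\le\bar d_n(1-\Pi_n)+CJ_n. \tag{10}$$
Substituting the first inequality into the second proves a).

If $\bar d_n\le-\alpha/3$, the second inequality gives $1-\Pi_n\le CJ_n$. Otherwise (4) gives $\bar\lambda_n\ge\alpha/3$. Then $X_n\ge\epsilon\lambda_n$ and $\pi(n,\omega)\ge\pi_n/C$ imply $J_n\ge\epsilon\pi_n/C$. This proves b). ∎

We now add up the incentives of all users. Let $r=\sum_{i\ge1}r_i$ and $Y=\sum_{i\ge1}y_i=y[r]$. By (1) and Lemma 2,
$$\sigma_n=\sum_{i\ge1}\big[f_i(p_n)-f_i(p_n+y_{i,n})\big]\le\delta Y_n. \tag{11}$$
Write $r=\hat S-\ell$. Here $\hat S_n=\sum_{i\ge1}s_i(p_n)$, and $\ell$ is the surplus forgone on withheld packets. Thus $0\le\ell\le v_{max}\sigma$ and $0\le r\le v_{max}\Lambda$.

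Set $Z_n=\Pi_n$ for part a), and $Z_n=W_n$ for part b). We claim that
$$Y_n\le C\big(1+\min\{Z_n,1-\Pi_n\}/J_n\big). \tag{12}$$
For part a), this is Lemma 3 applied to $r$. For part b), decompose
$$r=H(X-\mu)-(Hd-\hat S)+e,\qquad e=H\sigma-\ell.$$
The function $Hd-\hat S$ is nonincreasing in $n$. This follows from (5), because $\mu_n$ is nondecreasing and $s_0(p_n)$ is nonincreasing. Lemma 1 now gives
$$Y\le H+y[e].$$
Since $0\le e\le H\sigma\le H\Lambda$, Lemma 3 applied to $e$ proves (12).

Combining (11), (12) and Lemma 4 b), we find a constant $C_1$ such that for all $A\le n<B$,
$$w_n\le C_1\delta\pi_n(1+Z_n/J_n), \tag{13}$$
$$w_n\le C_1\delta\pi_n+C_1(\delta/\epsilon)Z_n. \tag{14}$$

*Part a).* Let $N$ be the first level in $[A,B)$ with $J_N<\sqrt\delta\,\Pi_N$. At earlier levels, (13) gives $w_n\le2C_1\sqrt\delta\,\pi_n$. If there is no such $N$, summing finishes the proof. Otherwise, (14) at level $N$ gives
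$$W_N\le C_1(2\sqrt\delta+\delta/\epsilon)\Pi_N.$$
Lemma 4 a) at level $N$ proves the claim.

*Part b).* Assume $\epsilon\ge2C_1\delta$. Let $N$ be the first level in $[A,B)$ with $J_N<W_N$. At earlier levels, (13) gives $w_n\le2C_1\delta\pi_n$. Again we are done if there is no such $N$. Otherwise, (14) at level $N$ gives
$$W_N\le2C_1\delta\,\Pi_N+W_N/2.$$
Hence $J_N<W_N\le4C_1\delta\,\Pi_N$, and Lemma 4 a) gives $W\le C\delta$. ∎

The size of the follower share enters only through (14), and only at the single level $N$. This is why so few followers are enough.

## V. Achieving the Optimal Profit

A *shadow-price policy* is defined by numbers $0=\gamma_0<\gamma_1<\cdots$. At backlog $n$ it acts as follows.

*Admission:* Choose $p\in\mathcal P$ to maximize $(p-\gamma_n)F(\omega,p)$. Close if the maximum is not positive.

*Transmission:* Choose $(\mu,c)\in\mathcal C(\omega)$ to maximize $\gamma_n\mu-c$, taking $(0,0)$ when $n=0$.

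The top level $B$ is the first at which the AP is closed in every environment state. We require that it exist and that $\gamma_B\le2v_{max}$. PTSA [1] is the case $\gamma_n=2n/V$, and it meets this requirement when $V\ge2/v_{max}$. We add one optional step, with a parameter $\rho\in[0,1]$.

*Padding:* Insert dummy packets into the queue at rate $\rho\lambda_n(\omega)$. They earn nothing and are served like other packets.

### A. Performance Results

In this section we assume $Profit^{opt}>0$. Constants depend only on $Q$, $\Lambda$, $v_{max}$ and a positive lower bound on $Profit^{opt}$.

***Theorem 2:*** There is a constant $C$ such that the following holds. Run PTSA with $V\ge2/v_{max}$ and padding $\rho\in[0,1]$, where $\epsilon+\rho\ge C\delta$. Then a Markov equilibrium exists, the backlog never exceeds $Vv_{max}/2+1$, and every Markov equilibrium satisfies
$$Profit\ge Profit^{opt}-C\left(\frac1V+\delta+\rho\right).$$

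If $\epsilon\ge C\delta$, no padding is needed. If there are no followers and $C\delta\le1$, the choice $\rho=C\delta$ gives a loss of $O(1/V+\delta)$. An AP that does not know $C$ can use $\rho=\delta\ln(1/\delta)$, which meets the condition for all small $\delta$. For price-following users, an $O(1/V)$ gap under Markov dynamics was obtained in [24].

The next theorem compares an equilibrium with the outcome of the same policy when everyone follows the price. It also covers *congestion pricing* [3], [4]. This is the variant with $\mathcal P=[0,v_{max}]$ in which the admission step posts $p_n=\gamma_n$, and closes if $F(\omega,\gamma_n)=0$. *Welfare* is the value sent per unit time minus the transmission cost.

***Theorem 3:*** There is a constant $C$ such that, without padding, every Markov equilibrium has the following properties.

a) Under any shadow-price policy with $\epsilon\ge C\delta$, the profit is within $C\delta$ of the price-following profit.

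b) Under congestion pricing with $\epsilon>0$, the welfare is within $C(\sqrt\delta+\delta/\epsilon)$ of the price-following welfare.

In both cases the mean backlog is at most the price-following mean backlog.

Thus a profit-backlog tradeoff proved for any shadow-price policy survives anticipation, up to an additive $O(\delta)$ in profit.

### B. Proof of Performance

***Lemma 5:*** A shadow-price policy is monotone. It satisfies (4) with $\alpha=Profit^{opt}/(2v_{max})$, and (5) with $H=v_{max}$.

*Proof:* Fix $\omega$. Adding the optimality inequalities at $\gamma_n$ and $\gamma_{n+1}$ shows that $\lambda_n\ge\lambda_{n+1}$ and $\mu_n\le\mu_{n+1}$. In particular, an AP that is closed at level $n$ is closed at level $n+1$.

Suppose it is open at both levels. If $p_{n+1}<p_n$, then $\lambda_{n+1}=\lambda_n>0$, and $p_n$ would be strictly better than $p_{n+1}$ at level $n+1$. So prices are nondecreasing. Optimality at level $n$ gives $(p_n-\gamma_n)\lambda_n\ge(p_{n+1}-\gamma_n)\lambda_{n+1}$. Therefore
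$$S(p_n)-S(p_{n+1})\le(p_{n+1}-p_n)\lambda_n\le(p_{n+1}-\gamma_n)(\lambda_n-\lambda_{n+1})\le v_{max}(\lambda_n-\lambda_{n+1}).$$
If the AP is closed at level $n+1$, then (5) reads $S(p_n)\le v_{max}\lambda_n$, which is clear. Finally, (2) gives
$$Profit^{opt}\le\bar D(\gamma_n)\le2v_{max}(\bar\lambda_n+\bar\mu_n).$$
This proves (4), and also $\mu_B\not\equiv0$. ∎

*Proof of Theorem 2:* The AP closes once $2U/V\ge v_{max}$, which gives the backlog bound.

First let $\rho=0$. By Lemma 5 and Theorem 1, equilibria exist and satisfy $W\le C\delta$. We have the identity
$$Profit=\mathbb E[D(\omega,\gamma_U)]-\mathbb E[(p-\gamma_U)\sigma]+\mathbb E[\gamma_U(X-\mu)]. \tag{15}$$
The middle expectation is at most $v_{max}W$. Applying $\mathbb E[Lh]=0$ to $h=U^2$ shows that the last one equals $-\mathbb E[X+\mu]/V\ge-2\Lambda/V$.

For the first, let $Q\phi_n=\bar D(\gamma_n)-D(\cdot,\gamma_n)$. The function $D(\omega,\cdot)$ is $\Lambda$-Lipschitz, so $\|\phi_{n+1}-\phi_n\|_\infty\le C/V$. Applying $\mathbb E[Lh]=0$ to $h=\phi_U(\omega)$ and using (2), we get
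$$\mathbb E[D(\omega,\gamma_U)]\ge\mathbb E[\bar D(\gamma_U)]-C/V\ge Profit^{opt}-C/V.$$
Substituting into (15) proves the case $\rho=0$.

For $\rho>0$, regard the dummy packets as follower traffic, so that $f_0$ becomes $f_0+\rho F$. The total demand becomes $(1+\rho)F\le2\Lambda$, which does not change the decisions of PTSA or decrease the benchmark. The follower share is at least $(\epsilon+\rho)/2$. The case just proved therefore applies. It credits the AP with revenue from dummy packets, and removing this credit costs at most $\rho\Lambda v_{max}$. ∎

*Proof of Theorem 3:* Let $L^0$, $\mathbb E^0$ and $y^0$ refer to the price-following chain, which has $X=\lambda$. Then $Lh=L^0h+\sigma\nabla h$. For any reward $R$, take $h$ with $L^0h=\mathbb E^0[R]-R$ and use $\mathbb E[Lh]=0$. This gives
$$\mathbb E[R]-\mathbb E^0[R]=\mathbb E\big[\sigma\,y^0[R]\big]. \tag{16}$$
With $R=-U$, Lemma 1 proves the claim about backlog.

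In part a), let $R_n=p_n\lambda_n-c_n$. In part b), let $R_n=S(p_n)+p_n\lambda_n-c_n$. In both cases the decision at level $n$ maximizes $R-\gamma_nd$ over all available decisions. Comparing adjacent levels gives
$$0\le\gamma_n(d_n-d_{n+1})\le R_n-R_{n+1}\le\gamma_{n+1}(d_n-d_{n+1}).$$
So both $R$ and $2v_{max}d-R$ are nonincreasing. Since $y^0[d]=1$, Lemma 1 gives $0\le y^0[R]\le2v_{max}$.

The equilibrium profit or welfare is $\mathbb E[R]$ minus the price or value of the withheld packets. This deduction lies in $[0,v_{max}W]$. By (16), the difference from the price-following value is at most $2v_{max}W$ in absolute value.

Part a) now follows from Theorem 1 b). Congestion pricing is monotone, and it satisfies (4) with the same $\alpha$ because
$$D(\cdot,\gamma_n)\le R_n-\gamma_nd_n\le2v_{max}(\lambda_n+\mu_n).$$
Part b) therefore follows from Theorem 1 a). ∎

## VI. Examples Demonstrating Necessity

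In this section the environment has one state and $\mathcal C=\{(0,0),(1,0)\}$, so service at rate one is free. The anticipating users are identical: $f_0=\epsilon F$ and $f_i=(1-\epsilon)F/K$. Demand curves are specified for $z\ge0$ and are constant for $z\le0$. Equation (6) involves $h_i$ only through $y_i$, so we may solve it directly for $y_i$.

### A. Collapse Without Followers

***Theorem 4:*** Let $a\ge5$, $F(z)=(a+2-z)^+$, $\mathcal P=\{2,a+\frac12\}$ and $\epsilon=0$. Then $Profit^{opt}=a+\frac12$. For every $K\ge10a^2$ and every $V\ge5\ln K$, PTSA without padding has a Markov equilibrium whose profit, starting from the empty queue, is at most $2$. This equilibrium satisfies (6) at every level, including those that are never visited.

*Proof:* Throughput is at most one and $F(a+\frac12)=\frac32$, which gives $Profit^{opt}$. In the admission step, the advantage of the price $2$ over the price $a+\frac12$ is $(a-\frac32)(\frac12-\gamma_n)$. So PTSA posts the price $2$ below some level $m$, and the price $a+\frac12$ on the levels $m,\dots,B-1$. Here
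$$m\ge V/4>6,\qquad B-m\ge aV/2-1\ge12\ln K.$$

We look for a symmetric solution of (6) with $g_i=G/K$ and $G\in[2,a^2/2]$. The equations are
$$y_{B-1}=G/K,\qquad y_{n-1}=\Psi_n(y_n)\quad(0\le n<B),\qquad y_{-1}=0,$$
where
$$\Psi_n(y)=\frac{G-S(p_n+y)}{K}+\Big(1-\frac1K\Big)\,y\,F(p_n+y).$$
For each $G$ we run this recursion downward from level $B$. We then choose $G$ to meet the last equation. With $b=F(p_n)$,
$$\Psi_n(y)=\begin{cases}y(b-y)+\dfrac1K\Big(G-\dfrac{b^2-y^2}2\Big),&0\le y\le b,\\[2mm] G/K,&y\ge b.\end{cases} \tag{17}$$
The term with the factor $1/K$ has absolute value at most $a^2/(2K)\le0.05$.

*High-price levels.* Here $b=\frac32$, and that term is positive. The map (17) sends $[0,0.6]$ into itself and $[0.4,0.6]$ into itself. It satisfies $\Psi_n(y)\ge1.1y$ on $[0,0.4]$. We start from $G/K\in[2/K,0.05]$ and apply the map at least $12\ln K$ times. Hence $y_{m-1}\in[0.4,0.6]$.

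*Low-price levels.* Here $b=a$. Two more steps give
$$y_{m-2}\in[a/3,2a/3],\qquad y_{m-3}\ge2a^2/9-0.05>a.$$
So at level $m-3$ the threshold exceeds the largest packet value $a+2$, and nobody sends. Also $y_{m-4}=G/K$. All of this holds for every $G\in[2,a^2/2]$.

*The last equation.* If $G=a^2/2=S(2)$, the low-price map preserves $[0,\infty)$, so $y_{-1}\ge0$. If $G=2$, then (17) gives
$$y_{m-5}\le(2a+2-a^2/2)/K<0.$$
The low-price map then preserves $(-\infty,0)$, because $G<S(2)$. So $y_{-1}<0$. By continuity, some $G$ gives $y_{-1}=0$.

By Lemma 2 a), this solution is a Markov equilibrium. From the empty queue, the backlog never passes $m-3$. The price is always $2$ and the throughput is at most one. ∎

The users stop the queue just short of the level at which the price would rise, and no user gains by pushing it further. Followers or dummy packets do push it further, and Theorem 2 shows that a share of order $1/K$ destroys the arrangement.

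### B. A Loss of Order $\delta$ Is Unavoidable

***Theorem 5:*** Let $F(z)=(4-z)^+$, $\mathcal P=\{2,\frac72\}$, $0<\epsilon\le\frac12$ and $\delta=(1-\epsilon)/K$. Then $Profit^{opt}=\frac52$. Under every monotone policy, every Markov equilibrium has profit at most $\frac52-\delta/60$.

*Proof:* Both prices satisfy $(p-\frac32)F(p)=1$, so $D(\frac32)=\frac52$. Using the price $2$ one third of the time and the price $\frac72$ otherwise attains this value. In equilibrium,
$$Profit=\mathbb E[(p-\tfrac32)X]+\tfrac32\mathbb E[X]\le\tfrac52-W/2.$$

We may assume $Profit\ge19/8$. Since $Profit\le2+\frac34\Pr(p=\frac72)$, the high price is posted with probability at least $\frac12$. The low price is posted at some recurrent level, since otherwise $Profit\le\frac74$. Let $n$ be the last such level. Then $p_{n+1}=\frac72$, and
$$J_n=\mathbb E[\mu-X;U>n]\ge\tfrac14,\qquad\pi_n\ge J_n/2\ge\tfrac18.$$
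Apply (6) at the levels $n$ and $n+1$, using $y_i\ge0$. This gives
$$g_i\ge s_i(2)-2y_{i,n}=2\delta-2y_{i,n},\qquad g_i\le s_i(\tfrac72)+y_{i,n}=\delta/8+y_{i,n}.$$
Hence $y_{i,n}\ge5\delta/8$ for every user. It follows that $\sigma_n\ge K\delta\cdot5\delta/8\ge5\delta/16$, and $W/2\ge5\delta/256>\delta/60$. ∎

### C. Non-Monotone Prices Can Exploit Anticipation

Finally, an AP can make a short queue expensive. Anticipating users will then pay more than a packet is worth in order to keep the queue from emptying. The general idea of extracting surplus by linking many decisions is known [25]. Here the backlog alone provides the link.

***Theorem 6:*** Let $F$ be Lipschitz and strictly decreasing on $[0,v_{max}]$, with $F(0)>1$, and let $\mathcal P=[0,2v_{max}]$. Define $z^*$ by $F(z^*)=1$, and put $Welfare^{opt}=z^*+S(z^*)$. Then $Welfare^{opt}>Profit^{opt}$, and no Markov equilibrium of any policy has profit above $Welfare^{opt}$. For every $\eta>0$, every sufficiently small $\epsilon\ge0$ and every $K$, some policy has a Markov equilibrium with profit at least $Welfare^{opt}-\eta$.

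*Proof:* Write $S^*=S(z^*)$. For every price, $(p-z^*)F(p)<S^*$. So (2) with $\gamma=z^*$ gives the strict inequality. Equilibrium payoffs are nonnegative, so profit is at most the value sent per unit time. Throughput is at most one, so this value is at most $z^*+S^*$.

For the construction, fix $0<\zeta<\min\{z^*,S^*,\eta\}/5$ and put $g=\zeta/K$. Write $f$ and $s$ for the functions of one user. For small $\epsilon$ and any real $y$, the equation
$$(1-\epsilon)F(z)+\epsilon F(z-y)=1$$
has a unique solution $z(y)\in(0,v_{max})$. Moreover, $z(y)\to z^*$ uniformly in $y$ as $\epsilon\to0$.

Serve at rate one whenever $U>0$. Set $y_{B-1}=g$, and for $n=B-1,\dots,1$ define
$$z_n=z(y_n),\qquad p_n=z_n-y_n,\qquad y_{n-1}=(1-f(z_n))\,y_n+g-s(z_n).$$
With thresholds $z_n$, the total arrival rate is one on these levels, and (6) holds on the levels $1,\dots,B$.

For small $\epsilon$, independently of $K$, we have $|z_n-z^*|\le\zeta$ and $f(z_n)\in[\frac1{2K},\frac1K]$. We also have
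$$\frac{g-s(z_n)}{f(z_n)}\in[-S^*,\,2\zeta-S^*].$$
Each $y_{n-1}$ is a convex combination of $y_n$ and this ratio, with weight $f(z_n)$ on the ratio. Hence $-S^*\le y_n\le\zeta$, and the prices lie in $\mathcal P$. There is also an $n_0$, independent of $B$, such that $y_n\le3\zeta-S^*$ for $n\le B-n_0$. Take $B>n_0$. Then $y_0<0$, and $p_n\ge Welfare^{opt}-4\zeta$ for $1\le n\le B-n_0$.

At level $0$, put $p_0=z_0-y_0$. Equation (6) becomes
$$g=s(z_0)+|y_0|\big[(K-1)f(z_0)+\epsilon F(z_0-y_0)\big].$$
The right side exceeds $g$ at $z_0=z^*$ and vanishes at $z_0=v_{max}$, so there is a solution between them. Lemma 2 a) now gives an equilibrium. The same equation shows that $X_0\ge g/v_{max}$, because $|y_0|\le S^*\le v_{max}$.

The stationary distribution satisfies $\pi_1=\dots=\pi_B=\pi_0X_0$. As $B\to\infty$, it puts almost all of its mass on the levels $1,\dots,B-n_0$. For large $B$, the profit is therefore at least $Welfare^{opt}-5\zeta$. ∎

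Theorem 6 exhibits one favorable equilibrium and requires knowledge of the users. The guarantee of Theorem 2 holds in every Markov equilibrium. Whether it extends to systems with several coupled queues, such as the multi-channel model of [1], remains open.
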